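\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{mathpazo}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\CC}{CC_{\mathcal{S}}}
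\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On the properness of circumcenter mappings induced by reflectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang, and Wang proved that finitely many compositions of reflectors
in intersecting closed affine subspaces induce a proper circumcenter mapping,
whose values are projections of any point of the intersection. Their proof
treats existence and uniqueness by two different arguments. We show that one
argument suffices: a single identity turns the definition of the circumcenter
into the orthogonality conditions for that projection. The same identity covers
the later extension of the theorem to isometries.
\end{abstract}

{\small
\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09; Secondary 41A50, 51M05, 90C25.

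\noindent
{\bfseries Keywords:}
circumcenter mapping, isometry, perpendicular bisector, projector, properness,
reflector.
}

\section{Introduction}

In all that follows,
\[
\boxed{\ \HH \text{ is a real Hilbert space,}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and
$\norm{\cdot}$, and
\[
\boxed{\ U_1,\ldots,U_m\subseteq\HH \text{ are closed affine subspaces, and }
U:=U_1\cap\cdots\cap U_m\neq\varnothing.\ }
\]
A finite set $\cS$ of operators on $\HH$ assigns to each $x\in\HH$ the finite
set $\cS(x)=\{Tx \mid T\in\cS\}$. The circumcenter mapping $\CC$ sends $x$ to
the point of $\aff\cS(x)$ that is equidistant from all points of $\cS(x)$. Such
a point may fail to exist. If it exists for every $x$, then $\CC$ is called
\emph{proper}, and it can be iterated from any starting point. The central
properness result of Bauschke, Ouyang, and Wang \cite[Theorem~4.3]{BOWmap}
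concerns sets $\cS$ made up of the identity and of compositions of reflectors
in the $U_i$. It states that $\CC$ is proper and that
$\CC x=\Pro_{\aff\cS(x)}u$ for every $u\in U$.

\emph{Our aim is to obtain existence, uniqueness, and this formula together,
from one identity.}

The projection formula originates with Behling, Bello Cruz, and Santos, who
proved it for successive reflections in $\mathbb{R}^n$; see
\cite[Lemma~2]{BCS1} and \cite[Lemma~3.1]{BCS2}. The proof in \cite{BOWmap},
and that of its extension to isometries in \cite[Theorem~3.3]{BOWiso}, follow
their plan, which has three steps.
\begin{enumerate}[label=(\Alph*)]
\item Each $u\in U$ is equidistant from the points of $\cS(x)$
\cite[Lemma~4.1]{BOWmap}.
\item So is $\Pro_{\aff\cS(x)}u$, by a comparison of Pythagorean identities
\cite[Proposition~4.2]{BOWmap}.
\item Any two circumcenters coincide. In Hilbert space this is
\cite[Proposition~3.3]{BOWset}: one subtracts the bisector equations of the two
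candidates and deduces that their difference is orthogonal to itself.
\end{enumerate}
Recently, Bello-Cruz \cite[Lemma~2.3]{B2026} used the subtraction in (C) to
show that all points equidistant from a finite subset of $\mathbb{R}^n$ have
the same projection onto its affine hull. He takes that projection as the
definition of the circumcenter, so his lemma does not need to show that the
projection is itself equidistant.

The latter argument is the closest to ours. The computation behind it is the
classical description of a perpendicular bisector (see also
\cite[Proposition~3.1]{BOWset}), and we claim no novelty for it or for (A). The
simplification is to compare an arbitrary point directly with $u$ and to read
the result in both directions. Step (B) then disappears, and no uniqueness
lemma is required. The earlier proof is already elementary, so the gain lies in
the number of arguments and not in the tools.

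Section~\ref{sec:aux} records the definitions and the one textbook fact we use.
Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:more}, on which that proof does not depend, examines the
hypotheses.

As for notation, $\aff$ and $\spn$ stand for the affine hull and the linear
span. Affine subspaces are nonempty, and the linear subspace parallel to an
affine subspace $C$ is $C-C$. If $C$ is also closed, then $\Pro_C y$ is the
point of $C$ nearest to $y$, and $\R_C=2\Pro_C-\Id$ is the reflector. We write
$y\perp K$ when $y$ is orthogonal to every element of $K$.

\section{Auxiliary results}\label{sec:aux}

\subsection{Projectors}

The following fact is the affine form of the decomposition
$\HH=L\oplus L^\perp$ for a closed linear subspace $L$. The proof in
\cite{BOWmap} starts from it as well.

\begin{fact}\label{f:proj}
\textup{\cite[Theorem~3.16 and Corollary~3.22(i)]{BC}}
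Let $C$ be a closed affine subspace of $\HH$, and let $y\in\HH$. Then $C$ has a
unique point $\Pro_C y$ nearest to $y$, and for every $p\in\HH$,
\[
p=\Pro_C y\quad\Longleftrightarrow\quad p\in C\ \text{ and }\ y-p\perp C-C.
\]
\end{fact}

\subsection{Circumcenters}

\begin{definition}
(See \cite[Definition~3.4]{BOWset} and \cite[Definition~3.1]{BOWmap}.)
A \emph{circumcenter} of a nonempty finite set $K\subseteq\HH$ is a point
$p\in\aff K$ such that $\norm{p-y}$ is the same for all $y\in K$. Given a
nonempty finite set $\cS$ of operators on $\HH$, we write $\CC x$ for the
circumcenter of $\cS(x)$ when there is exactly one. We call $\CC$ \emph{proper}
if this is so for every $x\in\HH$.
\end{definition}

We have made uniqueness part of properness, so that it is proved below and not
imported from \cite{BOWset}.

\section{Circumcenter mappings induced by reflectors}\label{sec:main}

Set
\[
\boxed{\ \Omega=\big\{\R_{U_{i_r}}\cdots\R_{U_{i_1}} \ \big|\ r\geq 0,\
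i_1,\ldots,i_r\in\{1,\ldots,m\}\big\},\ }
\]
where $r=0$ gives $\Id$. Finiteness of $\cS$ is a standing assumption in
\cite{BOWmap}; we include it in the statement.

\begin{theorem}\label{t:main}
\textup{\cite[Theorem~4.3]{BOWmap}}
Let $\cS$ be finite, with $\Id\in\cS\subseteq\Omega$.
\begin{enumerate}
\item The mapping $\CC$ is proper: for each $x\in\HH$, exactly one point
$p=\CC x$ satisfies
\begin{enumerate}
\item $p\in\aff\cS(x)$, and
\item $(\forall T\in\cS)$ $\norm{p-Tx}=\norm{p-x}$.
\end{enumerate}
\item $(\forall x\in\HH)$ $(\forall u\in U)$ $\CC x=\Pro_{\aff\cS(x)}u$.
\item $(\forall x\in\HH)$ $\CC x=\Pro_{\aff\cS(x)}(\Pro_U x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x\in\HH$ and $u\in U$. For $y\in\HH$ and $q=\Pro_{U_i}y$, the vectors
$y-u$ and $\R_{U_i}y-u$ are $(q-u)\pm(y-q)$. The two summands are orthogonal by
Fact~\ref{f:proj}, so $\R_{U_i}$ preserves the distance to $u$. Hence so does
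every $T\in\cS$.

Now expand $\norm{(u-p)+(Tx-u)}^2$ and $\norm{(u-p)+(x-u)}^2$, and subtract.
Only the cross terms remain:
\begin{equation}\label{e:key}
(\forall p\in\HH)(\forall T\in\cS)\qquad
\norm{p-Tx}^2-\norm{p-x}^2=2\innp{u-p,\,Tx-x}.
\end{equation}
The affine subspace $A=\aff\cS(x)=x+\spn\{Tx-x\mid T\in\cS\}$ is
finite-dimensional, hence closed. By \eqref{e:key} and Fact~\ref{f:proj},
\begin{equation}\label{e:chain}
p\text{ satisfies (a) and (b)}
\quad\Longleftrightarrow\quad
p\in A\ \text{ and }\ u-p\perp A-A
\quad\Longleftrightarrow\quad
p=\Pro_A u.
\end{equation}
This proves (i) and (ii), and (iii) is the case $u=\Pro_U x$.
\end{proof}

\begin{remark}
The first paragraph of the proof is step (A). Read from right to left,
\eqref{e:chain} gives existence and so replaces (B). Read from left to right,
it gives uniqueness and so replaces (C). Its left side does not mention $u$,
which is why $\Pro_A u$ is the same for all $u\in U$.
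\end{remark}

\section{More general sets of operators}\label{sec:more}

\subsection{Isometries}

Reflectors served only to place $\cS(x)$ on a sphere centered at $u$, and the
assumption $\Id\in\cS$ served only to name a point of $\cS(x)$. The proof
therefore yields the following statement.

\begin{proposition}\label{p:general}
Let $\cS$ be a nonempty, possibly infinite, set of operators on $\HH$, and let
$x,u\in\HH$ be such that $\norm{Tx-u}$ is the same for all $T\in\cS$. Let $A$
be the closure of $\aff\cS(x)$. Then a point $p\in A$ is equidistant from all
points of $\cS(x)$ if and only if $p=\Pro_A u$.
\end{proposition}

\begin{proof}
Pick $y\in\cS(x)$. The expansion leading to \eqref{e:key} gives
\[
(\forall T\in\cS)\qquad \norm{p-Tx}^2-\norm{p-y}^2=2\innp{u-p,\,Tx-y}.
\]
The closed linear span of the vectors $Tx-y$ is $A-A$. Thus $p$ is equidistant
from the points of $\cS(x)$ exactly when $u-p\perp A-A$, and Fact~\ref{f:proj}
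applies.
\end{proof}

\begin{example}[Bauschke, Ouyang, and Wang]
Let $\cS$ be a nonempty finite set of isometries of $\HH$ with a common fixed
point $u$. For every $x\in\HH$, the set $\aff\cS(x)$ is closed, and
$\norm{Tx-u}=\norm{Tx-Tu}=\norm{x-u}$ for all $T\in\cS$. By
Proposition~\ref{p:general}, $\CC$ is proper and $\CC x=\Pro_{\aff\cS(x)}u$.
This recovers \cite[Theorem~3.3]{BOWiso}.
\end{example}

\subsection{Infinitely many compositions}

The last example shows that finiteness cannot be dropped from
Theorem~\ref{t:main}, so the closure in Proposition~\ref{p:general} is needed.

\begin{example}
Let $\HH=\ell^2(\mathbb{Z})$, with standard orthonormal basis
$(e_n)_{n\in\mathbb{Z}}$. Let $m=2$ and
\[
U_j=\{z\in\HH\mid(\forall n\in\mathbb{Z})\ z_n=z_{j-n}\},\qquad j\in\{1,2\}.
\]
Then no point of $\aff\Omega(e_0)$ is equidistant from all points of
$\Omega(e_0)$.
\end{example}

\begin{proof}
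The linear isometry $e_n\mapsto e_{j-n}$ is a self-adjoint involution with
fixed point set $U_j$, so it equals $\R_{U_j}$. Hence
$\R_{U_2}\R_{U_1}e_n=e_{n+1}$ and $\R_{U_1}\R_{U_2}e_n=e_{n-1}$, and
$\Omega(e_0)=\{e_n\mid n\in\mathbb{Z}\}$. Since
$\norm{p-e_n}^2=\norm{p}^2-2p_n+1$, an equidistant point $p$ is a constant
sequence in $\ell^2(\mathbb{Z})$, that is, $p=0$. But the coordinates of every
point of $\aff\Omega(e_0)$ sum to $1$.
\end{proof}

\end{document}
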